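# DISCOUNTED MARKOV CONTROL PROCESSES WITH UNBOUNDED COSTS: CERTAINTY EQUIVALENCE FOR THE SOLUTIONS OF THE OPTIMALITY EQUATION

Claude

*Autonomous unpublished manuscript*

We describe the solutions of the discounted optimality equation for nonlinear Markov control processes with Borel spaces and nonnegative *unbounded* costs. We assume that the noise has a uniformly bounded $p$-th moment and that the noise-free system is *steerable*: any trajectory can be merged with any other in a fixed number of steps, at an extra cost of order $p$. The solutions whose $p$-th root is Lipschitz up to an additive constant are then in order-preserving bijection with the solutions of the noise-free equation. If the noisy model is also steerable, these are *all* the nonnegative solutions. Each is the optimal cost of a problem with a terminal cost paid at infinity, and we give a necessary and sufficient condition for there to be only one.

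For controllable linear systems with additive i.i.d. noise, costs of order $p$ in the control, and all but finitely many discount factors, that condition is a form of detectability, and policy improvement conserves a closed set of limit points. Under a further continuity condition, we parametrize all solutions and identify the limit of policy iteration.

## 1. INTRODUCTION

When the cost per stage of a discounted Markov control process is unbounded, the optimal cost $V^*$ is the smallest nonnegative solution of the optimality equation (OE), but there may be others. Hernández-Lerma and Muñoz de Ozak [7] ask how such a solution $v$ is related to $V^*$. They identify the two under the condition

$$\lim_{n\to\infty}\alpha^n\mathsf E_x^\pi v(x_n)=0\qquad\text{for all policies }\pi\text{ and states }x. \tag{1.1}$$

They also observe that, without it, a policy whose cost solves the OE need not be optimal, and policy iteration (PI) may stop above $V^*$. Yet (1.1) fails for their leading example, the linear regulator, where a policy can drive the state away arbitrarily fast. This leaves four questions:

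1. What are all the solutions, and what does the limit in (1.1) measure?
2. How do the solutions depend on the noise?
3. Exactly when is $V^*$ the only solution?
4. When it is not, what does PI converge to?

Our *main objective* is to answer questions 1 to 3 for a class of nonlinear models on Borel spaces, and question 4 for linear systems with nonquadratic costs. The central result is a certainty equivalence principle for the whole solution set. For steerable models whose noise has a bounded $p$-th moment, the noise neither creates nor destroys solutions.

The model is introduced in §2, and the principle is proved in §3. In §4 the solutions are identified with terminal costs at infinity, and the limit in (1.1) with the expectation of such a cost. The uniqueness criterion is in §5. Linear systems are treated in §§6 and 7. Our hypotheses require strong controllability; systems with bounded controls or multiplicative noise do not in general satisfy them.

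**Related literature.** The usual uniqueness theorems give sufficient conditions within a prescribed growth class, defined by a weight function [7, 12] or by $V^*$ itself [16]. The quadratic solutions of linear-quadratic problems are classified by Riccati theory [10, 14]; see [15] for the consequences of their multiplicity in learning control. For deterministic problems, Bertsekas [3] identifies the largest solution, and [1, 8] give boundary representations. For undiscounted stochastic problems, he notes in [4] that a description of all solutions is open even in the linear-quadratic case. We treat the discounted form of that question. Further credits appear in the Comments that close the sections.

**Notation.** We fix $\alpha\in(0,1)$ and $p\in[1,\infty)$, and put $\theta:=\alpha^{1/p}$. The letter $C$ denotes finite constants that may change from line to line, and l.s.c. means lower semicontinuous. An *order isomorphism* is a bijection that preserves the pointwise order in both directions.

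## 2. THE CONTROL MODEL

Let $(X,A,Q,c)$ be a Markov control model. The spaces $X$ and $A$ are Borel, $d$ is the metric of $X$, and $o\in X$ is a fixed state. The set $\mathbb K$ of admissible pairs is Borel, with nonempty sections $A(x)$. The transition law $Q$ and the cost $c:\mathbb K\to[0,\infty)$ are Borel. We write $\ell:=c^{1/p}$.

Policies may be randomized, history dependent and universally measurable, as in [5]. Let

$$V_n(\pi,x):=\mathsf E_x^\pi\sum_{t<n}\alpha^tc(x_t,a_t),\qquad V(\pi,x):=\lim_nV_n(\pi,x),\qquad V^*(x):=\inf_\pi V(\pi,x).$$

Let $\mathcal M$ be the class of lower semianalytic functions $u:X\to[0,\infty]$, and put

$$Tu(x):=\inf_{a\in A(x)}\Big[c(x,a)+\alpha\int u(y)\,Q(dy\,|\,x,a)\Big]. \tag{2.1}$$

We use the following facts [5, Lemma 7.30 and Propositions 7.47, 7.48, 7.50]. The class $\mathcal M$ contains the nonnegative Borel functions, is closed under upper limits of sequences, and is mapped into itself by $T$. For $u\in\mathcal M$, the infimum in (2.1) is attained within any $\varepsilon>0$ by a universally measurable selector.

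A *solution* is a finite-valued $v\in\mathcal M$ with $v=Tv$. If $v$ is a solution, $\pi$ is any policy and $f$ is an $\varepsilon$-minimizing selector for $v$, iteration gives

$$v(x)\le V_n(\pi,x)+\alpha^n\mathsf E_x^\pi v(x_n),\qquad V_n(f,x)+\alpha^n\mathsf E_x^fv(x_n)\le v(x)+\frac{\varepsilon}{1-\alpha}. \tag{2.2}$$

In particular, every solution satisfies $v\ge V^*$.

**Definition 2.1.** A model is *steerable* if there are a constant $L$ and Borel sets $R_0,\dots,R_m\subset X\times X$, with $R_0$ the diagonal and $R_m=X\times X$, that have the following property. For $1\le j\le m$, $(x,y)\in R_j$ and $b\in A(y)$, there are $a\in A(x)$ and a coupling $\Lambda$ of $Q(\cdot\,|\,x,a)$ and $Q(\cdot\,|\,y,b)$ such that $\Lambda(R_{j-1})=1$ and

$$\ell(x,a)\le\ell(y,b)+L(1+d(x,y)),\qquad \|d\|_{L^p(\Lambda)}\le L(1+d(x,y)).$$

Thus a process started at $x$ can join a process started at $y$ in $m$ steps.

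**Assumption 2.2.** There are a Borel map $F:\mathbb K\to X$ and a number $\sigma<\infty$ such that:

(a) $\int d(y,F(x,a))^p\,Q(dy\,|\,x,a)\le\sigma^p$ on $\mathbb K$;

(b) the *noise-free model*, in which $Q(\cdot\,|\,x,a)$ is replaced by the point mass at $F(x,a)$, is steerable.

*Assumption 2.2 is in force from now on.* The operator of the noise-free model is denoted by $\bar T$, and its solutions are called *noise-free solutions*. When we say that "the model is steerable", we refer to $Q$. This is an additional hypothesis, and it will always be stated.

**Example 2.3.** In Euclidean spaces, with unconstrained controls, let

$$x_{t+1}=\gamma x_t+\beta\,(a_t+h(x_t))+\xi_t ,$$

where $(\gamma,\beta)$ is controllable and $h$ is Lipschitz. This includes nonlinear autoregressions and fully actuated mechanical systems. Suppose that

$$|\ell(x,a)-\ell(y,b)|\le C(1+|x-y|+|a-b|). \tag{2.3}$$

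Choose a matrix $H$ with $(\gamma+\beta H)^m=0$, and take

$$R_j:=\{(x,y):(\gamma+\beta H)^j(x-y)=0\},\qquad a:=b+H(x-y)+h(y)-h(x).$$

Then Assumption 2.2 holds whenever $\xi_t$ has a bounded conditional $p$-th moment. Its law may depend on $(x_t,a_t)$ in any Borel way. If the $\xi_t$ are i.i.d., the model is steerable too: use the same noise for both processes.

Condition (2.3) holds for $c=|x|^s+|a|^p$ with $0\le s\le p$. For $p=2$ it holds for every nonnegative $c$ with a Lipschitz gradient. It is preserved by adding bounded nonnegative terms, such as set-up costs.

**Example 2.4.** Let $X$ be arbitrary, and suppose that the action is a freely chosen post-decision state. Thus $A(x)\equiv A$, and $Q$ and $F$ depend only on $a$. If $\ell(x,a)\le\ell(y,a)+L(1+d(x,y))$, both models are steerable with $m=1$. No continuity of $Q$ or $F$ is needed.

**Definition 2.5.** A function $u:X\to[0,\infty)$ is *$K$-regular* if

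$$u(x)^{1/p}\le u(y)^{1/p}+K(1+d(x,y))\qquad\forall\,x,y.$$

It is *regular* if this holds for some $K$. It has *growth $p$* if $u\le C(1+d(\cdot,o))^p$. For finite-valued $u$ and $v$ we put $\rho(u,v):=\sup_X|u^{1/p}-v^{1/p}|\le\infty$.

Regular functions have growth $p$. By Assumption 2.2 (a), functions in $\mathcal M$ of growth $p$ are integrable with respect to every $Q(\cdot\,|\,x,a)$.

**Lemma 2.6.** Let $u,v\in\mathcal M$.

(a) If $u^{1/p}\le v^{1/p}+r$ for a constant $r\ge0$, then $(Tu)^{1/p}\le(Tv)^{1/p}+\theta r$. Hence $T$ contracts $\rho$ by the factor $\theta$.

(b) Suppose that the model is steerable. Then $T$ preserves regularity, and there is a $K$, independent of $u$, such that $T^mu$ is either $K$-regular or identically $\infty$.

(c) If $u$ is $K$-regular, then $\rho(Tu,\bar Tu)\le\theta K(1+\sigma)$.

(d) Parts (a) and (b) hold for $\bar T$, with no measurability assumption on $u$ and $v$. Every $u:X\to[0,\infty]$ with $u=\bar Tu$ and $u\not\equiv\infty$ is a regular noise-free solution.

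*Proof.* The $p$-th root of the bracket in (2.1) is the $p$-norm of the two-dimensional vector

$$\big(\ell(x,a),\ \theta\,\|u^{1/p}\|_{L^p(Q(\cdot|x,a))}\big). \tag{2.4}$$

So (a) follows from Minkowski's inequality. So does (c), because the $L^p$-norm in (2.4) differs from $u(F(x,a))^{1/p}$ by at most $K(1+\sigma)$.

(b) Suppose that $u(x)^{1/p}\le u(y)^{1/p}+k(1+d(x,y))$ on $R_{j-1}$. Given $(x,y)\in R_j$ and $b\in A(y)$, take $a$ and $\Lambda$ as in Definition 2.1. Applying Minkowski's inequality under $\Lambda$, we see that the norm of (2.4) at $(x,a)$ exceeds its norm at $(y,b)$ by at most $k'(1+d(x,y))$, where $k':=L+\theta k(1+L)$. Taking the infimum over $b$ gives

$$(Tu)(x)^{1/p}\le(Tu)(y)^{1/p}+k'(1+d(x,y))\qquad\text{on }R_j.$$

The case $j=m$ is the first assertion. For the second, start with $k=0$ on the diagonal and apply this step $m$ times.

(d) For point masses, the preceding arguments use no measurability. Thus a fixed point $u\not\equiv\infty$ of $\bar T$ is $K$-regular. The function

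$$u_0(x):=\inf_y\big[u(y)^{1/p}+Kd(x,y)\big]^p \tag{2.5}$$

is continuous, and $\rho(u,u_0)\le K$. By (a), $\bar T^nu_0\to u$. Hence $u\in\mathcal M$. □

**Comments.** Passing to $p$-th roots to obtain a contraction is a familiar device for recursive utilities with CES aggregators [9, 13]. Here $\rho$ takes the value $\infty$, so the contraction property does not imply uniqueness. It says that each class of functions at finite distance from one another contains at most one solution.

## 3. THE OPTIMALITY EQUATION

From now on $K$ denotes the constant of Lemma 2.6 (b) for $\bar T$. Every noise-free solution is $K$-regular.

**Theorem 3.1.** Suppose that Assumption 2.2 holds.

(a) For each noise-free solution $\bar v$ there is exactly one solution $v$ with $\rho(v,\bar v)<\infty$. It is given by $v=\lim_nT^n\bar v$, and

$$\rho(v,\bar v)\le\theta K(1+\sigma)/(1-\theta). \tag{3.1}$$

(b) The map $\bar v\mapsto v$ is an order isomorphism from the noise-free solutions onto the regular solutions.

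(c) If the model is steerable, every solution is regular.

**Remark 3.2.** Neither part of Assumption 2.2 can be omitted.

(a) For the uncontrolled walk $x_{t+1}=x_t+\xi_t$, with standard normal noise and $c=0$, the only noise-free solution is $0$. However, $e^{\lambda x}$ is a solution when $\alpha e^{\lambda^2/2}=1$.

(b) Let $x_{t+1}=\xi_t(x_t+a_t)$ and $c=a^2$, with i.i.d. $\xi_t$, $\mathsf E\xi_t=1$ and $1<\mu:=\alpha\mathsf E\xi_t^2<\infty$. This model is steerable, and both $0$ and $(1-1/\mu)x^2$ are regular solutions. With $\xi_t\equiv1$ the only solution is $0$, by Theorem 6.2 (d) below.

*Proof of Theorem 3.1.* (a) By Lemma 2.6 (c), $\rho(T\bar v,\bar v)\le\theta K(1+\sigma)$. Lemma 2.6 (a) then gives

$$\rho(T^{n+1}\bar v,T^n\bar v)\le\theta^{n+1}K(1+\sigma).$$

So the $p$-th roots of $T^n\bar v$ converge uniformly. The limit $v$ of $T^n\bar v$ belongs to $\mathcal M$ and satisfies (3.1). By Lemma 2.6 (a), $v=Tv$, and no other solution is at finite distance from $v$.

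(b) By (3.1), $v$ is regular. Conversely, let $v$ be a regular solution. Then $\rho(\bar Tv,v)<\infty$ by Lemma 2.6 (c). The argument of (a), with the operators interchanged, shows that $\bar v:=\lim_n\bar T^nv$ is the unique noise-free solution at finite distance from $v$. The two maps are therefore inverse to each other. Both preserve order because $T$ and $\bar T$ do.

(c) Apply Lemma 2.6 (b) to $v=T^mv$. □

**Comments.** Classical certainty equivalence says that, in models with special algebraic structure, the optimal policy does not depend on the noise; see [11] for a recent version. In our models the optimal policy usually does depend on it. What is invariant is the ordered set of solutions.

## 4. COSTS AT INFINITY

A *path* is a sequence $\omega=(x_t,a_t)_{t\ge0}$ in $\mathbb K$, and $\tau\omega$ is its shift. Put

$$W_n(\omega):=\sum_{t<n}\alpha^tc(x_t,a_t),\qquad W:=\lim_nW_n,\qquad e_t(\omega):=d(x_{t+1},F(x_t,a_t)).$$

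Let $\Omega_0$ be the set of paths with $W<\infty$ and $\sum_t\theta^te_t<\infty$. Let $\Gamma\subset\Omega_0$ consist of the noise-free ones, for which every $e_t$ is zero. Let $\Gamma_x$ consist of the paths in $\Gamma$ that start at $x$. Two paths are *asymptotic* if $\liminf_n\theta^nd(x_n,x_n')=0$.

**Definition 4.1.** A *cost at infinity* is a function $G:\Gamma\to[0,\infty]$, not identically $\infty$, such that:

(i) $G(\omega)=\alpha G(\tau\omega)$;

(ii) $(W+G)(\omega)\le\liminf_n(W+G)(\omega^n)$ whenever $\omega,\omega^n\in\Gamma$ have the same first $n$ state–action pairs, for each $n$.

This definition does not involve the noise.

**Theorem 4.2.** Suppose that Assumption 2.2 holds.

(a) Every path in $\Omega_0$ is asymptotic to a path in $\Gamma$.

(b) If $v$ is a regular solution, the limit $G_v(\omega):=\lim_n\alpha^nv(x_n)$ exists in $[0,\infty]$ for every $\omega\in\Omega_0$. It takes the same value on asymptotic paths of $\Omega_0$.

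(c) If $v$ is a regular solution and $V(\pi,x)<\infty$, then $P_x^\pi(\Omega_0)=1$ and

$$\lim_n\alpha^n\mathsf E_x^\pi v(x_n)=\mathsf E_x^\pi G_v. \tag{4.1}$$

Moreover, with the infimum taken over such policies,

$$v(x)=\inf_\pi\big[V(\pi,x)+\mathsf E_x^\pi G_v\big]. \tag{4.2}$$

(d) The map $v\mapsto G_v|_\Gamma$ is an order isomorphism from the regular solutions onto the costs at infinity. The function $V^*$ is a regular solution, and it corresponds to $G=0$.

By (a) and (b), the function $G_v$ in (4.2) is determined by its values on $\Gamma$.

*Proof.* (a) Let $\omega=(y_t,b_t)\in\Omega_0$. Put $E_k:=1+\sum_{t=km}^{km+m-1}e_t$ for $k\ge0$, and $E_{-1}:=1$. Then $\sum_k\theta^{km}E_k<\infty$. We use Definition 2.1 for the noise-free model, with constants independent of $k$.

First, start at $y'_{km}:=y_{km}$. Apply the definition with $j=m$ to $(y_t',y_t)$ and $b_t$, for $km\le t<km+m$. This gives a noise-free segment $(y_t',b_t')$ with

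$$d(y_{t+1}',y_{t+1})\le L(1+d(y_t',y_t))+e_t.$$

Along this segment, including its endpoint, $d(y_t',y_t)\le C_0E_k$. Also $\ell(y_t',b_t')\le\ell(y_t,b_t)+CE_k$.

Next, put $x_0:=y_0$, and suppose that $x_{km}$ has been constructed with $d(x_{km},y_{km})\le C_0E_{k-1}$. Apply the definition with $j=m,m-1,\dots,1$ to $(x_t,y_t')$ and $b_t'$. This gives a noise-free segment $(x_t,a_t)$ from $x_{km}$ to the endpoint of the $k$-th segment $y'$. Therefore

$$d(x_{km+m},y_{km+m})\le C_0E_k,\qquad \ell(x_t,a_t)\le\ell(y_t,b_t)+C(E_{k-1}+E_k).$$

The resulting path $\bar\omega$ is asymptotic to $\omega$. It belongs to $\Gamma$, since

$$W(\bar\omega)^{1/p}\le W(\omega)^{1/p}+C\sum_k\theta^{km}E_k<\infty.$$

(b) Let $\bar v$ correspond to $v$, and put $Y_n:=(W_n+\alpha^n\bar v(x_n))^{1/p}$. The noise-free OE gives

$$Y_n^p\le W_{n+1}+\alpha^{n+1}\bar v(F(x_n,a_n)). \tag{4.3}$$

Since $\bar v$ is $K$-regular, it follows that $Y_n\le Y_{n+1}+\theta^{n+1}K(1+e_n)$. The last terms are summable. So $Y_n$ has a limit $Y\in[0,\infty]$, and

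$$Y_n\le Y+r_n,\qquad r_n:=K\sum_{t\ge n}\theta^{t+1}(1+e_t). \tag{4.4}$$

Thus $\alpha^n\bar v(x_n)\to Y^p-W$. By (3.1), $\alpha^nv(x_n)$ has the same limit. For asymptotic paths, regularity shows that the limits agree along a subsequence, so they are equal.

(c) Assumption 2.2 (a) gives $\|e_t\|_{L^p(P_x^\pi)}\le\sigma$. Hence $P_x^\pi(\Omega_0)=1$ and $r_n\to0$ in $L^p$. By (4.4) and Fatou's lemma, $\mathsf E_x^\pi Y_n^p\to\mathsf E_x^\pi Y^p$. Subtracting $V_n(\pi,x)\to V(\pi,x)<\infty$ gives (4.1) with $\bar v$ on the left. By (3.1) and Minkowski's inequality, we may replace $\bar v$ by $v$. Formula (4.2) follows by letting $n\to\infty$ in (2.2).

(d) By Theorem 3.1 and the proof of (b), it suffices to consider noise-free solutions. Let $\bar v$ be one, and let $G(\omega):=\lim_n\alpha^n\bar v(x_n)$ on $\Gamma$. Property (i) is clear. By (4.3), $W_n+\alpha^n\bar v(x_n)$ increases to $W+G$ on $\Gamma$. For paths as in (ii), we therefore have

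$$(W+G)(\omega^n)\ge W_n(\omega)+\alpha^n\bar v(x_n)\to(W+G)(\omega),$$

which proves (ii). The same monotonicity, together with the use of $\varepsilon$-minimizing actions, gives

$$\bar v(x)=\inf_{\Gamma_x}(W+G). \tag{4.5}$$

So $G\not\equiv\infty$, and $G$ determines $\bar v$.

Conversely, given a cost at infinity $G$, define $\bar v$ by (4.5). By (i), $\bar v=\bar T\bar v$. By Lemma 2.6 (d), $\bar v$ is a noise-free solution. Again by (i), $W_n(\omega)+\alpha^n\bar v(x_n)$ is the infimum of $W+G$ over the paths in $\Gamma$ that share their first $n$ pairs with $\omega$. By (ii), this infimum tends to $(W+G)(\omega)$. So we recover $G$ from $\bar v$. Both maps preserve order.

Finally, $\Gamma\ne\emptyset$, by (a) applied to a constant path. Hence $G=0$ is a cost at infinity. The corresponding $G_v$ vanishes on $\Omega_0$ by (a) and (b), so $v=V^*$ by (4.2). □

**Comments.** The deterministic step (4.5) is in the spirit of the max-plus Martin boundary [1] and of the representation formulas in [8]. The stochastic content of the theorem lies in (a) and (c). Every finite-cost policy almost surely ends up near a noise-free path, and no part of the limit (1.1) is carried by events of vanishing probability. The latter property fails for the exponential solution in Remark 3.2 (a).

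## 5. UNIQUENESS AND APPROXIMATIONS

Call a path in $\Gamma$ *stable* if $\liminf_n\alpha^nd(x_n,o)^p=0$. Put

$$\bar V^*(x):=\inf_{\Gamma_x}W,\qquad \hat V(x):=\inf\{W(\omega):\omega\in\Gamma_x\text{ is stable}\}.$$

**Theorem 5.1.** Under Assumption 2.2 the following statements are equivalent:

(a) $\hat V=\bar V^*$; that is, in the noise-free problem nothing is lost by using only stable paths.

(b) $V^*$ is the only solution of growth $p$.

(c) $T^nu\to V^*$ pointwise for every $u\in\mathcal M$ of growth $p$ with $u\ge V^*$.

If the model is steerable, the growth condition may be deleted from (b), and in (c) it may be replaced by $T^mu\not\equiv\infty$.

*Proof.* Stable paths exist, by Theorem 4.2 (a) applied to a constant path. A path in $\Gamma$ is stable if and only if its shift is. So $\hat V=\bar T\hat V$, and $\hat V$ is a noise-free solution by Lemma 2.6 (d). By (4.5), $\bar V^*$ is the noise-free solution corresponding to $V^*$. Theorem 3.1 now shows that (b) implies (a). Since every solution majorizes $V^*$, (c) implies (b).

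*(a) implies (c).* Choose $M$ with $u\le u_0:=M(1+d(\cdot,o))^p$, and let $\bar u_n:=\bar T^nu_0$. By Lemma 2.6, all the $\bar u_n$ are $K'$-regular for a single $K'$. For a fixed $b\in A(o)$,

$$\bar u_{n+1}(o)^{1/p}\le\ell(o,b)+\theta\,\bar u_n(o)^{1/p}+\theta K'\big(1+d(F(o,b),o)\big).$$

So $\bar u_n(o)$ is bounded, and $\bar u_n\le M'(1+d(\cdot,o))^p$ for all $n$. For a stable $\omega\in\Gamma_x$ and all $n,k$, it follows that

$$\bar u_{n+k}(x)\le W(\omega)+\alpha^kM'(1+d(x_k,o))^p.$$

Hence $\limsup_n\bar u_n\le\hat V=\bar V^*$.

By Lemma 2.6 (a) and (c),

$$\rho(T^{n+1}u_0,\bar u_{n+1})\le\theta\rho(T^nu_0,\bar u_n)+\theta K'(1+\sigma).$$

These distances are therefore bounded. Consequently the functions $T^nu$ have growth $p$ uniformly in $n$. Using (3.1), we also see that $u_\infty:=\limsup_nT^nu$ satisfies $u_\infty^{1/p}\le(V^*)^{1/p}+C$.

Fatou's lemma gives $u_\infty\le Tu_\infty$. Thus, by Lemma 2.6 (a),

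$$u_\infty^{1/p}\le(T^ku_\infty)^{1/p}\le(V^*)^{1/p}+\theta^kC\qquad\forall\,k.$$

So $u_\infty\le V^*$. Since $T^nu\ge V^*$, (c) follows. The last assertion of the theorem is a consequence of Lemma 2.6 (b). □

In the rest of the paper, stationary policies are Borel and may be randomized. For such a policy $f$, let $T_fu(x)$ be the integral of the bracket in (2.1) with respect to $f(da\,|\,x)$. Suppose that $w:=V(f,\cdot)$ is finite. Then $w=T_fw\ge Tw$. We say that $f'$ *improves* $f$ if $T_{f'}w\le w$. In that case, iteration gives

$$V_n(f',x)+\alpha^n\mathsf E_x^{f'}w(x_n)\le T_{f'}w(x)\le w(x)\qquad\forall\,n\ge1. \tag{5.1}$$

A *PI sequence* is a sequence of stationary policies $f_n$, with finite costs $w_n$, such that $T_{f_{n+1}}w_n=Tw_n$. By (5.1), $w_n$ decreases and

$$V^*\le w_n\le T^nw_0. \tag{5.2}$$

**Corollary 5.2.** (a) Suppose that the model is steerable and $\hat V=\bar V^*$. Then a Borel policy with finite cost is optimal if and only if its cost solves the OE, and $w_n\downarrow V^*$ for every PI sequence.

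(b) Let $v$ be a regular solution whose cost at infinity takes only the values $0$ and $\infty$. If $f$ has finite cost $V(f,\cdot)\ge v$ and $f'$ improves $f$, then $V(f',\cdot)\ge v$.

*Proof.* Part (a) follows from Theorem 5.1 and (5.2). In (b), (5.1) and (4.1) give $\mathsf E_x^{f'}G_v<\infty$. This expectation is therefore zero, and (4.2) gives the result. □

**Comments.** 1. Condition (a) of Theorem 5.1 holds if $c\ge\varepsilon d(\cdot,o)^p-C$ for some $\varepsilon>0$, since then every path in $\Gamma$ is stable. For the nonlinear systems of Example 2.3 with i.i.d. noise and such a cost, $V^*$ is thus the only nonnegative solution, *whatever its growth*. This covers the controllable linear regulator with a positive definite state weight.

2. The comparison of stable and unrestricted trajectories is taken from Bertsekas [3], who treats deterministic, undiscounted problems. Theorem 5.1 shows that the deterministic comparison decides uniqueness for the stochastic problem. Uniqueness without conditions at infinity is also known for certain viscous Hamilton–Jacobi equations, by different methods [2].

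## 6. LINEAR SYSTEMS

We now compute the costs at infinity for

$$x_{t+1}=\gamma x_t+\beta a_t+\xi_t,$$

where $X$ and $A(x)\equiv A$ are Euclidean spaces and $F(x,a)=\gamma x+\beta a$.

**Assumption 6.1.** (a) The pair $(\gamma,\beta)$ is controllable, and the $\xi_t$ are i.i.d. with $\mathsf E|\xi_t|^p<\infty$.

(b) The cost $c$ is l.s.c. and satisfies (2.3), and $|a|\le C(1+\ell(x,a))$.

(c) No eigenvalue $\lambda$ of $\gamma$ satisfies $\alpha|\lambda|^p=1$.

By Example 2.3, Assumption 2.2 holds and the model is steerable. Part (c) excludes at most $\dim X$ discount factors. We use one more published fact [6, Lemma 3.4], whose hypotheses follow from (a) and (b). If $u\ge0$ is finite and l.s.c., then $Tu$ is l.s.c., and a Borel selector attains the infimum in (2.1).

Let $U$ be the sum of the generalized eigenspaces of $\gamma$ with $\alpha|\lambda|^p>1$. Let $P$ be the projection on $U$ along the other generalized eigenspaces. Negative powers of $\gamma$ are taken on $U$. Define

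$$J(z):=\sum_{t\ge0}\alpha^tc(\gamma^tz,0),\qquad D:=\{z\in U:J(z)<\infty\}.$$

Thus $D$ is the set of fast uncontrolled motions that the cost fails to detect. We have $0\in D=\gamma D$. Let $\mathcal G$ be the set of l.s.c. functions $g:D\to[0,\infty]$ such that

$$g(0)=0,\qquad g(z)=\alpha g(\gamma z).$$

**Theorem 6.2.** Suppose that Assumption 6.1 holds.

(a) Every solution is l.s.c. If $V(\pi,x)<\infty$, then $Z:=\lim_n\gamma^{-n}Px_n$ exists and lies in $D$, $P_x^\pi$-a.s.

(b) For $g\in\mathcal G$, the function

$$V_g(x):=\min_\pi\big[V(\pi,x)+\mathsf E_x^\pi g(Z)\big]$$

is a solution, where $\pi$ ranges over the policies with $V(\pi,x)<\infty$. One stationary policy attains the minimum for all $x$, and $g(z)=\lim_n\alpha^nV_g(\gamma^nz)$ on $D$.

(c) If $J$ is continuous on $D$, then $g\mapsto V_g$ is an order isomorphism from $\mathcal G$ onto the set of *all* solutions.

(d) $V^*$ is the only solution if and only if $D=\{0\}$.

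**Lemma 6.3.** For $\omega\in\Omega_0$, the limit $z(\omega):=\lim_n\gamma^{-n}Px_n$ exists and belongs to $D$, and $\theta^n|x_n-\gamma^nz(\omega)|\to0$. There is a $\delta<1$ such that, if $\omega,\omega'\in\Gamma$ share their first $n$ pairs, then

$$|z(\omega)-z(\omega')|\le C\delta^n\big(1+W(\omega)^{1/p}+W(\omega')^{1/p}\big). \tag{6.1}$$

*Proof.* By Assumption 6.1 (c), there is a $\delta\in(0,1)$ such that the norms of $(\theta\gamma)^j(I-P)$ and $(\theta\gamma)^{-j}P$ are at most $C\delta^j$ for $j\ge0$. Put $s_t:=x_{t+1}-\gamma x_t$. Since $|s_t|\le C(1+\ell(x_t,a_t))+e_t$, the sequence $\theta^t|s_t|$ is $p$-summable. On $\Gamma$ it is bounded by $C(1+W^{1/p})$.

We have $|\gamma^{-t-1}Ps_t|\le C\delta^t\theta^t|s_t|$. This proves the existence of

$$z=z(\omega)=Px_0+\sum_{t\ge0}\gamma^{-t-1}Ps_t,$$

and also (6.1). Next,

$$x_n-\gamma^nz=\gamma^n(I-P)x_0+\sum_{t<n}\gamma^{n-1-t}(I-P)s_t-\sum_{t\ge n}\gamma^{n-1-t}Ps_t.$$

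Therefore

$$\theta^n|x_n-\gamma^nz|\le C\delta^n|x_0|+C\sum_t\delta^{|n-t|}\theta^t|s_t|,$$

which is $p$-summable in $n$ by Young's inequality. The sequence $\theta^n|a_n|$ is $p$-summable as well. By (2.3), so is $\theta^n\ell(\gamma^nz,0)$. This means that $z\in D$. □

*Proof of Theorem 6.2.* (a) A solution $v$ is regular, so (2.5) provides a continuous $u_0$ with $\rho(u_0,v)<\infty$. The functions $T^nu_0$ are l.s.c., and their $p$-th roots converge uniformly to $v^{1/p}$. Hence $v$ is l.s.c. The assertion about $Z$ follows from Lemma 6.3 and $P_x^\pi(\Omega_0)=1$.

For the remaining parts, let $\omega_z:=(\gamma^tz,0)_{t\ge0}$, which belongs to $\Gamma$ when $z\in D$. By Lemma 6.3, each $\omega\in\Omega_0$ is asymptotic to $\omega_{z(\omega)}$. So Theorem 4.2 (b) gives, for every solution $v$,

$$G_v(\omega)=g_v(z(\omega)),\qquad g_v(z):=\lim_n\alpha^nv(\gamma^nz). \tag{6.2}$$

Clearly $g_v(0)=0$ and $g_v(z)=\alpha g_v(\gamma z)$.

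(b) Let $g\in\mathcal G$ and $G(\omega):=g(z(\omega))$. Property (i) of Definition 4.1 holds because $z(\tau\omega)=\gamma z(\omega)$. To check (ii), we may pass to a subsequence along which $W(\omega^n)$ is bounded. Then $z(\omega^n)\to z(\omega)$ by (6.1), and $W(\omega^n)\ge W_n(\omega)$. Lower semicontinuity of $g$ gives (ii).

Theorem 4.2 now provides a solution $v$ with $g_v=g$, and (4.2) identifies it with $V_g$. A Borel selector attaining the infimum in $Tv$ attains the minimum, by (2.2) with $\varepsilon=0$ and (4.1).

(c) Let $v$ be a solution. By (4.3),

$$J(z)+g_v(z)=\sup_n\Big[\sum_{t<n}\alpha^tc(\gamma^tz,0)+\alpha^n\bar v(\gamma^nz)\Big]\qquad(z\in D).$$

The function $\bar v$ is l.s.c., by (a) applied with $\xi_t=0$. So $J+g_v$ is l.s.c. on $D$. If $J$ is continuous there, then $g_v\in\mathcal G$. Theorem 4.2 (d) completes the proof.

(d) If $D=\{0\}$, then (6.2) gives $G_v=0$, so $v=V^*$. Otherwise, the function equal to $0$ at the origin and to $\infty$ elsewhere is a nonzero element of $\mathcal G$. □

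**Example 6.4.** Suppose that Assumption 6.1 (a) and (c) hold, and let $c=|x|^s+|a|^p$ with $0<s<p$. Then $D$ is the sum of the generalized eigenspaces with

$$\alpha^{-1/p}<|\lambda|<\alpha^{-1/s}.$$

The series $J$ converges locally uniformly on $D$, so Theorem 6.2 (c) applies. The OE has a unique solution if and only if the spectrum of $\gamma$ misses this annulus. Note that $c$ is inf-compact in $(x,a)$ jointly, and that the noise may be Gaussian. Neither property implies uniqueness.

**Comments.** For a quadratic cost with a positive definite control weight, $D$ is the unobservable part of $U$, and $J=0$ on $D$. The condition $D=\{0\}$ is then the usual detectability condition for $\sqrt\alpha\,\gamma$. Riccati theory [10, 14] indexes the quadratic solutions by invariant subspaces. In Theorem 6.2, self-similar functions take the place of those subspaces.

## 7. POLICY ITERATION

Call a set $S\subset D$ *invariant* if it is closed in $D$ and $0\in S=\gamma S$. Let $I_S$ be $0$ on $S$ and $\infty$ elsewhere. Then $I_S\in\mathcal G$, and we write $V_S$ for the corresponding solution. It is the optimal cost under the constraint that $Z\in S$ almost surely. In particular, $V_D=V^*$.

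For a stationary policy $f$ with finite cost, let $S(f)$ be the smallest invariant set with $P_x^f(Z\in S(f))=1$ for all $x$. It exists because any intersection of closed subsets of $D$ reduces to a countable one.

**Theorem 7.1.** Suppose that Assumption 6.1 holds.

(a) For each invariant $S$, there is a stationary policy with cost $V_S$ and with $S(f)=S$.

(b) If $f$ has finite cost and $f'$ improves $f$, then $S(f')=S(f)$.

Suppose in addition that $J$ is continuous on $D$. Then:

(c) Every PI sequence satisfies $w_n\downarrow V_{S(f_0)}$. It therefore converges to $V^*$ if and only if $S(f_0)=D$.

(d) If $w=V(f,\cdot)$ is finite and $w\le Tw+\varepsilon$, then

$$V_{S(f)}\le w\le V_{S(f)}+\varepsilon/(1-\alpha).$$

In particular, the solutions that are costs of stationary policies are exactly the functions $V_S$.

*Proof.* Let $f$ have finite cost $w$. The sequence $T^nw$ decreases, and $T^mw$ is regular by Lemma 2.6 (b). By dominated convergence, $v_f:=\lim_nT^nw$ is a solution. Let $g_f$ be the function associated with it in (6.2). We claim that

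$$g_f\ge I_{S(f)},\qquad g_f(Z)=0\ \ P_x^f\text{-a.s.},\qquad S(f)=\overline{\{g_f<\infty\}}, \tag{7.1}$$

where the closure is taken in $D$.

First, $w\ge V_{S(f)}$ by the definition of $V_{S(f)}$. Hence $v_f\ge V_{S(f)}$, which gives the first relation. Next,

$$\alpha^n\mathsf E_x^fv_f(x_n)\le\alpha^n\mathsf E_x^fw(x_n)=w(x)-V_n(f,x)\to0,$$

so (4.1) gives the second. The closure of $\{g_f<\infty\}$ is invariant. It is contained in $S(f)$ by the first relation, and it contains $S(f)$ by the second. This proves (7.1).

(a) Take the minimizing policy $f$ of Theorem 6.2 (b) for $g=I_S$. The expectation $\mathsf E_x^fI_S(Z)$ is finite, hence zero. So $w=V_S=v_f$, and $S(f)=S$ by (7.1).

(b) By (5.1) and Corollary 5.2 (b), $V_{S(f)}\le V(f',\cdot)\le w$. Hence $I_{S(f)}\le g_{f'}\le g_f$. Now apply the last relation in (7.1) to $f$ and to $f'$.

(c) If $J$ is continuous on $D$, then $g_f\in\mathcal G$. So $\{g_f=0\}$ is invariant, and it contains $S(f)$ by (7.1). Thus $g_f=I_{S(f)}$, that is,

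$$T^nw\downarrow V_{S(f)}. \tag{7.2}$$

By (b) and (5.2), $V_{S(f_0)}\le w_n\le T^nw_0$, and (c) follows.

(d) Iteration gives $w\le T^nw+\varepsilon/(1-\alpha)$. Apply (7.2). The last assertion follows from the case $\varepsilon=0$ and part (a). □

**Corollary 7.2.** Under Assumption 6.1 alone, the following statements are equivalent:

(a) $D=\{0\}$.

(b) Every stationary policy whose cost is a solution is optimal.

(c) The costs of every PI sequence converge to $V^*$.

*Proof.* If $D=\{0\}$, every path in $\Gamma$ is stable by Lemma 6.3, and Corollary 5.2 (a) applies. Otherwise, the policy with cost $V_{\{0\}}$ is not optimal, although its cost is a solution. Repeating this policy gives a PI sequence. □

**Example 7.3.** Let $x_{t+1}=1.08\,x_t+a_t+\xi_t$, with standard normal noise, $c=|x|+a^2$ and $\alpha=0.9$. The map $y\mapsto\mathsf Ew(y+\xi_t)$ is l.s.c. for every Borel $w\ge0$, so the improvement step of PI can always be carried out.

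Here $\alpha\gamma<1<\alpha\gamma^2$, so $D=\mathbb R$. The invariant sets correspond to the closed subsets of two circles, namely $(\mathbb R\setminus\{0\})/\gamma^{\mathbb Z}$. There is thus a continuum of stationary policies, with distinct costs, at which PI stops.

Started from the stabilizing policy $f_0(x)=-\gamma x$, PI converges to $V_{\{0\}}$. The constraint $Z=0$ means that $x=-\sum_t\gamma^{-t-1}(a_t+\xi_t)$. By the Cauchy–Schwarz inequality, $V_{\{0\}}(x)\ge\varepsilon x^2-C$ for some $\varepsilon>0$. On the other hand, the policy $a\equiv0$ shows that $V^*(x)\le C(1+|x|)$.

**Comments.** Theorem 7.1 (c) identifies, for these systems, the limit that is left undetermined in [7, Theorem 5.1 (b)]. Part (b) uses only the inequality $T_{f'}w\le w$. It therefore applies equally to asynchronous, conservative and randomized improvement schemes: none of them can change $S(f)$. Part (d) bears on the question in [7] of deciding whether a policy is nearly optimal. A small residual in the OE certifies closeness to $V_{S(f)}$, and this function is $V^*$ only when $S(f)=D$.
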